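# Exponential and Doubly Exponential Worst Cases of a Line Search Filter Algorithm for Nonlinear Equations with Small Switching Exponents

Claude

*Autonomous unpublished manuscript*

Jin and Wang proposed a line search filter algorithm for nonlinear equations with a switching exponent $\sigma\in(0,1)$ and a memory length $M$. We bound the number $N$ of iterations it needs to reach residual $\epsilon$. The gradients are assumed linearly independent on a compact set containing the trial points. The Hessian approximations are bounded and uniformly positive definite, but otherwise arbitrary. Put $p=2/\sigma-2$. For $M=1$, the worst case is $N=\Theta(\ln(1/\epsilon))$ if $\sigma>1/2$, $\ln N=\Theta(\epsilon^{-p})$ if $1/4<\sigma\le1/2$, $\ln N=\Theta(\epsilon^{-6}\ln(1/\epsilon))$ if $\sigma=1/4$, and $\ln\ln N=\Theta(\epsilon^{-p})$ if $\sigma<1/4$. The lower bounds hold for a system in three unknowns that Newton's method solves in two steps. For $M=2$ and $\sigma\le1/2$, the bound becomes polynomial if all candidates, including restoration points, are tested against the filter with averaged values. The algorithm can fail altogether with unaveraged values and $M\ge2$, or with averaged values and $M=3$.

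## 1. Introduction

Let $c:R^n\to R^m$ be twice continuously differentiable. This paper concerns the cost of solving

$$c_i(x)=0,\quad i=1,2,\ldots,m, \tag{1.1}$$

to accuracy $\|c(x)\|\le\epsilon$. If the Jacobian is Lipschitz continuous and uniformly of full row rank, a regularized Gauss–Newton method needs only $O(\ln\ln(1/\epsilon))$ iterations for a fixed problem [1]. Yudin and Gasnikov [2] give lower bounds for its global phase.

Filter methods were introduced by Fletcher and Leyffer [3] and analyzed in a trust-region form in [4]. Wächter and Biegler [5] developed the line search form. Their switching condition compares the predicted decrease of the objective with a power of the norm of the constraints, and they require that power to exceed one. Nonmonotone line searches go back to Grippo et al. [6], and reference values formed by averaging are used, for example, in [7].

To apply a filter to (1.1), Nie et al. [8] sort the squared residuals, put the indices of the $n_0$ largest in $S_1$ and the rest in $S_2$, and consider

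$$\min\ \sum_{i\in S_1}c_i^2(x)\quad\text{s.t.}\quad c_j(x)=0,\quad j\in S_2. \tag{1.2}$$

Jin and Wang [9, 10] sort only at selected iterations, and in [10] they add averaged reference values with memory $M$. Their switching condition uses $\|c_{S_2}\|^{2\sigma}$ with any $\sigma\in(0,1)$, whereas the powers allowed in [5] correspond to $\sigma>1/2$. Theorems 3.3 and 3.6 of [10] assert global convergence over the whole range. No rate is given, and the local behavior is left open.

Polynomial iteration bounds are known for trust funnel and sequential cubic methods [11, 12], and for nonmonotone merit function methods for equations [13]. Slow examples for unconstrained methods are constructed in [14]. These results do not cover the algorithm of [10], for which we know of no published iteration bound.

In this paper we determine how far its convergence theorem can be strengthened. We assume compactness, linearly independent gradients, and bounded, uniformly positive definite matrices $B_k$. Table 1 gives the answer for $M=1$. The upper bounds hold for every run. The lower bounds hold arbitrarily near a nonsingular root, without restoration steps, for suitably chosen $B_k$ with eigenvalues in a fixed interval.

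**Table 1:** Worst-case number of iterations for $M=1$, with $p=2/\sigma-2$.

| Exponent | Upper and lower bound |
|---|---|
| $1/2<\sigma<1$ | $N=\Theta(\ln(1/\epsilon))$ |
| $1/4<\sigma\le1/2$ | $\ln N=\Theta(\epsilon^{-p})$ |
| $\sigma=1/4$ | $\ln N=\Theta(\epsilon^{-6}\ln(1/\epsilon))$ |
| $0<\sigma<1/4$ | $\ln\ln N=\Theta(\epsilon^{-p})$ |

The slowdown comes from a feedback in the filter. An entry with small constraint violation forces a short step. When $\sigma\le1/2$, that step can fail the switching condition and create an entry with still smaller violation. This can be repeated about $\epsilon^{-p}$ times.

Averaging over two iterates breaks the feedback. For $M=2$ and $\sigma\le1/2$, we prove $N=O(\epsilon^{-3/\sigma}\ln(1/\epsilon))$, provided that the filter tests averaged values at trial and restoration points. In contrast, no bound exists for $M\ge2$ if the filter tests unaveraged values. With averaged values, $M=3$ and equal weights, a line search can be infinite.

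Section 2 states the algorithm. Section 3 proves the upper bounds, and Section 4 constructs the examples.

## 2. The Line Search Filter Algorithm

Fix $1\le n_0<m$. For the groups in use at iteration $k$, write

$$f_k=\|c_{S_1}(x_k)\|^2,\qquad \theta_k=\|c_{S_2}(x_k)\|^2,\qquad V_k=f_k+\theta_k=\|c(x_k)\|^2.$$

Our $f$ and $\sigma$ are called $m$ and $s_\theta$ in [10]. Let $g_k$ be the gradient of $\|c_{S_1}\|^2$ at $x_k$, and let $A_k=\nabla c_{S_2}(x_k)$. The direction $s_k$ solves

$$B_ks_k+A_k\nu_k=-g_k,\qquad A_k^Ts_k=-c_{S_2}(x_k). \tag{2.1}$$

Put $D_k=-g_k^Ts_k$, and let $f(\alpha),\theta(\alpha)$ be the values at $x_k+\alpha s_k$ for the same groups.

The reference values use a window of length $M_k\le M$ and prescribed weights $\lambda_{ki}\ge\lambda>0$ with sum one:

$$\bar f_k=\max\Big\{f_k,\sum_{i=0}^{M_k-1}\lambda_{ki}f_{k-i}\Big\},\qquad 
\bar\theta_k=\max\Big\{\theta_k,\sum_{i=0}^{M_k-1}\lambda_{ki}\theta_{k-i}\Big\}.$$

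Fix $\gamma_\theta,\gamma_f,\xi,\sigma\in(0,1)$, $\eta\in(0,1/2)$ and $0<\rho_1<\rho_2<1$. The conditions $\xi<1$ and $\lambda>0$ are also used in the proofs of [10]. The reduction, switching and Armijo conditions are, respectively,

$$\theta(\alpha)\le(1-\gamma_\theta)\bar\theta_k\quad\text{or}\quad f(\alpha)\le\bar f_k-\gamma_f\theta_k, \tag{2.2}$$

$$D_k>\xi s_k^TB_ks_k\quad\text{and}\quad\alpha D_k>\theta_k^\sigma, \tag{2.3}$$

$$f(\alpha)\le\bar f_k-\eta\alpha D_k. \tag{2.4}$$

The filter $\mathcal F_k$ is a finite union of quadrants $\{(\theta,f):\theta\ge t,\ f\ge\ell\}$. We call $(t,\ell)$ a *corner* and $\ell$ its *level*. Augmenting the filter means adding the corner

$$\big((1-\gamma_\theta)\bar\theta_k,\ \bar f_k-\gamma_f\theta_k\big). \tag{2.5}$$

If $\theta_k>0$ and the first inequality in (2.3) holds, the least permitted step size is

$$\alpha_k^{\min}=\min\Big\{1-\frac{(1-\gamma_\theta)\bar\theta_k}{\theta_k},\ \frac{\gamma_f\theta_k+f_k-\bar f_k}{D_k},\ \frac{\theta_k^\sigma}{D_k}\Big\}. \tag{2.6}$$

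If that inequality fails, only the first term is used. If $\theta_k=0$, we set $\alpha_k^{\min}=0$. In all cases $\alpha_k^{\min}\le\gamma_\theta$, so the full step is tried.

The filter test in [10] has two readings. The *plain test*, used in Lemma 3.4 there, requires $(\theta(\alpha),f(\alpha))\notin\mathcal F_k$. The description in Section 2 of [10] puts bars on this pair. Accordingly, the *averaged test* uses the pair $(\bar\theta_{k+1},\bar f_{k+1})$ that would result from accepting the point with unchanged groups and window length $\min\{M_k+1,M\}$. The tests coincide for $M=1$.

*Algorithm 2.1* (Jin and Wang [10]).

*Step* 1. Choose $x_0$, form the groups by sorting, and set $\mathcal F_0=\emptyset$, $M_0=1$, $k=0$.

*Step* 2. Stop if $c(x_k)=0$. Otherwise choose $B_k$, solve (2.1), and set $\alpha=1$.

*Step* 3. If $\alpha<\alpha_k^{\min}$, go to Step 6. If the trial point fails the filter test, go to Step 5.

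*Step* 4. Accept $x_{k+1}=x_k+\alpha s_k$ in either of the following cases.

- Conditions (2.3) and (2.4) hold (an *f-type* iteration). Keep the filter and the groups.
- Condition (2.3) fails and (2.2) holds (an *h-type* iteration). Add the corner (2.5) and sort again. Keep the new groups only if they give $(\bar\theta_{k+1},\bar f_{k+1})\notin\mathcal F_{k+1}$.

After acceptance, set $\alpha_k=\alpha$ and $M_{k+1}=\min\{M_k+1,M\}$, increase $k$, and go to Step 2.

*Step* 5. Replace $\alpha$ by a number in $[\rho_1\alpha,\rho_2\alpha]$ and go to Step 3.

*Step* 6 (restoration). Keeping the groups, find $x_{k+1}$ whose pair $(\theta,f)$ satisfies (2.2) and lies outside $\mathcal F_k$. Add the corner (2.5), set $M_{k+1}=1$, increase $k$, and go to Step 2.

We assume that Step 6 returns a point when called, and we let $N(\epsilon)$ be the first $k$ with $\|c(x_k)\|\le\epsilon$. The algorithm in [10] also stops when $\|s_k\|\le\epsilon$. By Lemma 3.1, that test changes only the constants in our bounds.

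## 3. Iteration Bounds for the Algorithm

*Assumptions.* (A1) All iterates and segments $[x_k,x_k+s_k]$ lie in a compact set $X$.

(A2) The map $c$ is twice continuously differentiable near $X$.

(A3) The matrices $B_k$ are symmetric, with eigenvalues in a fixed interval $[a,b]\subset(0,\infty)$.

(A4) The gradients $\nabla c_1,\ldots,\nabla c_m$ are linearly independent at every point of $X$.

Assumption (A4) is a uniform version of the hypothesis under which [10] concludes that a root is found. The letter $C$ denotes positive constants that may depend on $c,X,a,b$ and the parameters, but not on the run, $k$ or $\epsilon$. We take $0<\epsilon\le1/2$.

**Lemma 3.1.** *Under (A1)–(A4), there are constants $0<\delta\le1\le K$ such that $V_k\le K$, $V_k/K\le\|s_k\|^2\le KV_k$, $|D_k|\le KV_k$, and, for $0\le\alpha\le1$,*

$$f(\alpha)\le f_k-\alpha D_k+K\alpha^2V_k,\qquad 
\sqrt{\theta(\alpha)}\le(1-\alpha)\sqrt{\theta_k}+K\alpha^2V_k. \tag{3.1}$$

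*If $\theta_k\le\delta V_k$, then $D_k\ge\xi s_k^TB_ks_k+\delta V_k$.*

*Proof.* The matrix of (2.1) is nonsingular, and its inverse is uniformly bounded by compactness. Hence $\|g_k\|+\|s_k\|+\|\nu_k\|\le C\sqrt{V_k}$. This gives the upper bounds, and Taylor's theorem gives (3.1).

The vector $-B_ks_k$ is the combination of all the gradients with coefficients $(2c_{S_1},\nu_k)$. Thus (A4) gives $\sqrt{f_k}\le C\|s_k\|$. The second equation in (2.1) gives $\sqrt{\theta_k}\le C\|s_k\|$. Finally,

$$D_k-\xi s_k^TB_ks_k=(1-\xi)s_k^TB_ks_k-\nu_k^Tc_{S_2}\ge C^{-1}V_k-C\sqrt{V_k\theta_k},$$

which proves the last assertion for small $\delta$. □

Every corner $(t,\ell)$ of $\mathcal F_k$ satisfies

$$t>0,\qquad\text{and}\qquad \theta_k\le t\ \text{ or }\ f_k\le\ell. \tag{3.2}$$

Indeed, an iteration with $\theta_k=0$ satisfies (2.3) and does not call restoration, so it adds no corner. The alternative in (3.2) follows from the filter test, (2.2) and the test on new groups, since barred values are at least the unbarred ones.

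Call a corner *active* at iteration $k$ if $\ell<f_k$. Let $t_k$ be the minimum of $1$ and the first coordinates of the active corners. Put

$$\beta=\frac{\rho_1\delta^2}{2K},\qquad \delta_1=\frac1K\Big(\frac{\lambda\beta}{8}\Big)^2.$$

The next lemma is a quantitative form of the step size argument in [5, 10].

**Lemma 3.2.** *Assume (A1)–(A4), and let $M=1$, or $M=2$ with the averaged test. If $\theta_k\le\delta_1V_k$, the line search accepts a step, and*

$$\alpha_kD_k\ge\beta\min\{V_k,\sqrt{t_k}\}\ge8\theta_k/\lambda. \tag{3.3}$$

*If also $\theta_k\le t_k/4$, then*

$$\alpha_kD_k\ge\beta\min\{V_k,V_k^{1/2}t_k^{1/4}\}. \tag{3.4}$$

*Proof.* We have $\theta_k\le K\delta_1\le1$, so $\theta_k\le t_k$ by (3.2). Therefore $\theta_k\le\sqrt{K\delta_1}\min\{V_k,\sqrt{t_k}\}$. This is the second inequality in (3.3).

Let $\hat\alpha=(\delta/2K)\min\{1,\sqrt{t_k}/V_k\}$ and $0<\alpha\le\hat\alpha$. Lemma 3.1 gives $f(\alpha)\le f_k-\alpha D_k/2$, so (2.4) holds. For an inactive corner, $f(\alpha)<f_k\le\ell$. For an active corner, $\theta_k\le t$ and

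$$\sqrt{\theta(\alpha)}\le(1-\alpha)\sqrt t+\alpha\sqrt t/2<\sqrt t.$$

These strict bounds survive averaging with $(\theta_k,f_k)$. Hence the point passes the filter test.

The first trial step not exceeding $\hat\alpha$ is at least $\rho_1\hat\alpha$, so it satisfies (3.3). It therefore satisfies (2.2) and $\alpha\ge\theta_k/D_k\ge\alpha_k^{\min}$. It is accepted unless a larger step has already been accepted.

If $\theta_k\le t_k/4$, repeat the argument with $\hat\alpha=(\delta/2K)\min\{1,t_k^{1/4}V_k^{-1/2}\}$, which is at least the previous value. Now (3.1) gives $\sqrt{\theta(\alpha)}\le\frac34\sqrt{t_k}$, and (3.4) follows. □

Fix $0<\delta_2\le\min\{\delta_1/K,\delta^2/(6K^3)\}$, so that $\delta_2\le\beta$. If $\sigma>1/2$, require also $(K\delta_2)^{1-1/(2\sigma)}\le\beta$. An iteration that adds a corner is *major* if $\theta_k^\sigma\ge\delta_2V_k$, and *minor* otherwise.

**Lemma 3.3.** *Assume (A1)–(A4), and let $M=1$, or $M=2$ with the averaged test. A minor iteration is h-type and satisfies*

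$$f_{k+1}\le f_k-\alpha_kD_k/4\le f_k-2\theta_k/\lambda, \tag{3.5}$$

$$\theta_k\ge\min\big\{t_k/4,\ (\beta V_k^{1/2}t_k^{1/4})^{1/\sigma}\big\}. \tag{3.6}$$

*There are no minor iterations if $\sigma>1/2$. Every iteration that is not major satisfies*

$$f_{k+1}\le\bar f_k-C^{-1}\min\{V_k,\sqrt{t_k}\}. \tag{3.7}$$

*Proof.* At a minor iteration, $\theta_k\le K\theta_k^\sigma\le\delta_1V_k$. By Lemmas 3.1 and 3.2, the iteration is h-type and the second inequality in (2.3) fails. Thus

$$\delta\alpha_kV_k\le\alpha_kD_k\le\theta_k^\sigma<\delta_2V_k. \tag{3.8}$$

In particular, $3K^3\alpha_kV_k\le D_k/2$. Whichever groups are kept, (3.1) and (3.3) give

$$f_{k+1}\le f(\alpha_k)+\theta(\alpha_k)\le f_k-\alpha_kD_k+3K^3\alpha_k^2V_k+2\theta_k\le f_k-\alpha_kD_k/4.$$

This proves (3.5).

By (3.8) and $\delta_2\le\beta$, the minimum in (3.3), and in (3.4) when it applies, is attained by its second term. Then (3.4) and (3.8) give (3.6). Also (3.3) gives $\theta_k^\sigma\ge\beta\sqrt{\theta_k}$. For $\sigma>1/2$, this contradicts $0<\theta_k^\sigma<K\delta_2$.

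For minor iterations, (3.7) follows from (3.3) and (3.5). For f-type iterations with $\theta_k\le\delta_1V_k$, it follows from (2.4) and (3.3). For the remaining f-type iterations, use (2.4) and $\alpha_kD_k>\theta_k^\sigma\ge\delta_1V_k/K$. □

The following count refines the usual packing argument for filters [4].

**Lemma 3.4.** *Assume (A1)–(A4) and $M=1$. At most $C\epsilon^{-p}$ major iterations have $V_k>\epsilon^2$, where $p=2/\sigma-2$.*

*Proof.* Divide these iterations into bands $(1-\gamma_\theta)T<\theta_k\le T$, where $T=K(1-\gamma_\theta)^i$ and $i\ge0$. If $j<k$ belong to one band, (3.2) gives

$$f_k\le f_j-\gamma_f(1-\gamma_\theta)T.$$

Also $0\le f_k\le T^\sigma/\delta_2$ in that band. It therefore contains at most $CT^{\sigma-1}$ iterations. Sum this geometric sequence over $T\ge(\delta_2\epsilon^2)^{1/\sigma}$. □

**Theorem 3.5.** *Assume (A1)–(A4) and $M=1$. Every run satisfies*

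$$N(\epsilon)\le
\begin{cases}
C\ln(1/\epsilon),&1/2<\sigma<1,\\
\exp(C\epsilon^{-p}),&1/4<\sigma\le1/2,\\
\exp(C\epsilon^{-6}\ln(1/\epsilon)),&\sigma=1/4,\\
\exp\exp(C\epsilon^{-p}),&0<\sigma<1/4.
\end{cases} \tag{3.9}$$

*Proof.* Each line search is finite, by Lemma 3.2 if $\theta_k=0$ and because $\alpha_k^{\min}>0$ otherwise.

The $R\le C\epsilon^{-p}$ major iterations before $N(\epsilon)$ divide the other iterations into blocks $0,\ldots,R$, possibly empty. Their corners have first coordinate at least $t_*=(1-\gamma_\theta)(\delta_2\epsilon^2)^{1/\sigma}$. Let $T_i$ be the minimum of $t_*$ and the first coordinates of all corners present when block $i$ starts.

Within a block, $f_k$ decreases. By (3.5), a corner added in the block stays inactive for the rest of it. Hence $t_k\ge T_i$ throughout block $i$, and (3.7) gives

$$N(\epsilon)\le C(R+1)\max\{\epsilon^{-2},T_R^{-1/2}\}. \tag{3.10}$$

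Put $y_i=\ln(1/T_i)$ and $E=\ln(1/\epsilon)$. Then $y_0\le CE$, and (3.6) gives

$$y_{i+1}\le C+\max\Big\{y_i,\ \frac{y_i}{4\sigma}+\frac E\sigma\Big\}.$$

*Case* 1: $\sigma\le1/2$. If $\sigma>1/4$, the maximum is at most $\max\{y_i,4E/(4\sigma-1)\}$, so $y_R\le C(R+E)$. If $\sigma=1/4$, then $y_R\le C(R+1)E$. If $\sigma<1/4$, then $y_R\le C(4\sigma)^{-R}E$. Substitution in (3.10) proves the last three bounds.

*Case* 2: $\sigma>1/2$. All corners come from major iterations. Thus $T_R=t_*$, and (3.10) is a polynomial bound. Set

$$\underline\alpha=\beta/K,\qquad\Gamma=\frac{6K}{\delta_2\underline\alpha},\qquad\Phi_k=V_k+\Gamma\theta_k^\sigma.$$

For a sufficiently small constant $\phi>0$, let $k_0$ be the first index with $\Phi_{k_0}\le\phi$. The polynomial bound gives $k_0\le C$. We show by induction that $\Phi_k$ contracts by a fixed factor for $k\ge k_0$. We may therefore assume $\Phi_k\le\phi$ and $\Phi_k\le\Phi_j$ for all $j<k$.

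If a corner was added at iteration $j$, then $\Phi_j\le(\delta_2^{-1}+\Gamma)\theta_j^\sigma$. Since $2\sigma>1$ and $\phi$ is small, every corner of $\mathcal F_k$ satisfies

$$\sqrt t\ge C^{-1}\Phi_k^{1/(2\sigma)}>KV_k.$$

Hence the full step passes the filter test, and $\sqrt{t_k}\ge V_k$.

If $\theta_k\le\delta_1V_k$, then (3.3) gives $\alpha_k\ge\underline\alpha$. Otherwise, smallness of $\phi$ gives $\theta_k^\sigma\ge KV_k\ge D_k$ and $\theta(1)\le K^2V_k^2\le(1-\gamma_\theta)\theta_k$, so the full step is accepted. In both cases, (3.1) and convexity give

$$\theta(\alpha_k)\le\theta_k+K^2V_k^2,\qquad 
\theta(\alpha_k)^\sigma\le(1-\underline\alpha)\theta_k^\sigma+(KV_k)^{2\sigma}.$$

Moreover,

$$f(\alpha_k)\le f_k-\eta\beta V_k+3K\delta_2^{-1}\theta_k^\sigma.$$

If $\theta_k^\sigma<\delta_2V_k$, this holds because the iteration is f-type and (3.3) applies. Otherwise it follows from $f(\alpha_k)\le f_k+2KV_k$.

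Sorting preserves $V$ and does not increase $\theta$. Therefore

$$\Phi_{k+1}\le\Phi_k-\eta\beta V_k-\tfrac12\underline\alpha\Gamma\theta_k^\sigma+K^2V_k^2+\Gamma(KV_k)^{2\sigma}.$$

For small $\phi$, the last two terms total at most $\eta\beta V_k/2$. This proves the contraction and the first bound. □

**Theorem 3.6.** *Assume (A1)–(A4), $M=2$ and $\sigma\le1/2$, and use the averaged test. Suppose that restoration points, if there are any, also pass the averaged test. Then every line search is finite, and*

$$N(\epsilon)\le C\epsilon^{-3/\sigma}\ln(1/\epsilon). \tag{3.11}$$

*Proof.* For finiteness, Lemma 3.2 lets us assume $\theta_k>0$, and we may also assume $\alpha_k^{\min}\le0$. Then one of the following holds:

(i) $D_k>0$ and $f_k\le\bar f_k-\gamma_f\theta_k$;

(ii) $\theta_k\le(1-\gamma_\theta)\bar\theta_k$.

In either case, sufficiently small steps strictly reduce $\theta$, violate (2.3), and satisfy (2.2). In case (i) they also strictly reduce $f$, so they pass the filter test by (3.2). In case (ii) we have $\bar\theta_k\le\theta_{k-1}$, so a corner added at iteration $k-1$ has $t\ge\theta_k$. Each older corner has $t>\theta_k$ or $\ell>f_k$. Again small steps pass the test, and the search ends.

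Now put $t_*=\min\{\lambda,1-\gamma_\theta\}(\delta_2\epsilon^2)^{1/\sigma}$, and call a corner *thin* if $t<t_*$. Before $N(\epsilon)$, only minor iterations add thin corners. We claim that, for $k\le N(\epsilon)$,

$$\bar f_k\le\ell\quad\text{for every thin corner }(t,\ell)\text{ of }\mathcal F_k. \tag{3.12}$$

We use induction. If iteration $k$ is not major, (3.7) gives

$$\bar f_{k+1}\le\max\{f_{k+1},f_k\}\le\bar f_k.$$

If it is minor, (3.5) also gives $\bar f_{k+1}\le f_k-2\theta_k$, which is below the level of the new corner.

If iteration $k$ is major, the averaged pair of the new point, for the groups finally kept, lies outside $\mathcal F_k$. Its first coordinate is at least $\lambda\theta_k\ge t_*$. Its second coordinate, which is at least $\bar f_{k+1}$, must therefore lie below the level of every thin corner. This proves (3.12).

Thin corners are thus never active, so $t_k\ge t_*$. By (3.7), two consecutive iterations that are not major give

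$$\bar f_{k+2}\le\max\{f_{k+2},f_{k+1}\}\le\bar f_k-C^{-1}\epsilon^{1/\sigma}.$$

Hence there are at most $C\epsilon^{-1/\sigma}$ such iterations in a row.

Finally, $(\bar\theta_k,\bar f_k)\notin\mathcal F_{k-1}$ for $k\ge1$. Classify the major iterations by the parity of $k$ and by the band of Lemma 3.4 that contains $\bar\theta_k\in[t_*,K]$. There are at most $C\ln(1/\epsilon)$ classes. For $j<k$ in one class, the corner added at iteration $j$ forces $\bar f_k<\bar f_j-\gamma_ft_*$. Each class thus has at most $C\epsilon^{-2/\sigma}$ members, and (3.11) follows. □

## 4. Worst-Case Examples

All examples use $x=(u,v,z)$, $n_0=2$, a constant $\kappa>0$, and the system

$$c_1=\frac{u+v}{\sqrt2},\qquad c_2=\frac{u-v}{\sqrt2},\qquad c_3=z-\kappa uv. \tag{4.1}$$

Its Jacobian determinant is $-1$ everywhere. Newton's method reaches the unique root, the origin, in at most two steps from any point.

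Write $P=(u,v)$ and $w=c_3$. With $S_1=\{1,2\}$, we have $f=\|P\|^2$ and $\theta=w^2$. Every $d\in R^2$ gives a direction

$$s=\big(d_1,\ d_2,\ -w+\kappa(vd_1+ud_2)\big)$$

that satisfies the second equation in (2.1). Along it,

$$D=-2P^Td,\qquad f(\alpha)=\|P+\alpha d\|^2,\qquad w(\alpha)=(1-\alpha)w-\kappa\alpha^2d_1d_2. \tag{4.2}$$

**Lemma 4.1.** *There are absolute constants $0<a<4<b$ with the following property. Suppose that $0<\kappa r\le1$, that $\|P\|,\|d\|,|w|\le50r$, and that $D\ge r^2/2$. Then $s$ solves (2.1) for a symmetric matrix $B$ with eigenvalues in $[a,b]$, and $D>\xi s^TBs$.*

*Proof.* Take the matrix of BFGS form

$$B=I-\frac{ss^T}{\|s\|^2}+\frac{gg^T}{D}.$$

It is positive definite because $g^Ts\ne0$, and $Bs=-g$. Thus (2.1) holds with $\nu=0$, and $s^TBs=D$. The matrix depends continuously on $(g/r,s/r)$. These pairs lie in a fixed compact set on which $-g^Ts/r^2\ge1/2$, so the eigenvalue bounds are uniform. □

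Every direction used below with a scale $r$ satisfies these hypotheses. For such a scale, put $H=(20r^2)^{1/(2\sigma)}$ and require

$$\kappa r\le1,\qquad H\le\gamma_\theta^2\kappa r^2/4000. \tag{4.3}$$

In particular, $H\le r/4000$. A point with $|v|\le r/4$ and $|w|\le H$ is called *low* if $r^2\le f\le2r^2$, and *high* if $16r^2\le f\le1600r^2$. At all such points, $|c_1|,|c_2|>r/2>|c_3|$. Sorting therefore always gives $S_1=\{1,2\}$.

**Lemma 4.2.** *Assume (4.3), and let $0\le\omega\le H$. In each of the following cases, some $d$ has a full step ending at $f=F$ and $|w|=\omega$.*

*(a) The current point is high and $r^2\le F\le2r^2$. This step satisfies (2.3) and (2.4).*

*(b) The current point is low with $|w|=H$, and $16r^2\le F\le25r^2$. This step violates (2.3).*

*In both cases the new coordinate $v'$ satisfies $|v'|\le\max\{|v|,r/8\}$.*

*Proof.* Let $|d_2|$ vary from $0$ to $r/8$, with $vd_2\le0$. Put $v'=v+d_2$ and $u'=\pm\sqrt{F-v'^2}$. Give $u'$ the sign of $u$ in (a) and the opposite sign in (b). Let $P'=(u',v')$ and $d=P'-P$.

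Of $|u|$ and $|u'|$, one lies in $[0.96r,1.42r]$ and the other is at least $3.99r$. Thus $|d_1|\ge r$, and $|w(1)|=\kappa|d_1d_2|$ varies continuously from $0$ to at least $\kappa r^2/8\ge H$. It takes the value $\omega$. Also $|uu'|\ge3.8r^2$ and $|vv'|\le r^2/16$.

In (a), $P^TP'>\|P'\|^2$, so $f(1)=f-D/2+P'^Td<f-D/2$. Moreover,

$$D\ge2\|P\|(\|P\|-\|P'\|)\ge8(4-\sqrt2)r^2>20r^2\ge\theta^\sigma.$$

In (b), $P^TP'<0$, so $2r^2\le D\le(4+10\sqrt2)r^2<20r^2=\theta^\sigma$. □

We call these steps a *jump down* and a *jump up*.

We next describe the corners to be built. Let $M=1$ and $\sigma\le1/2$. Fix any $\kappa>0$ if $\sigma<1/2$, and any $\kappa\ge80000/\gamma_\theta^2$ if $\sigma=1/2$. Then (4.3) holds for all sufficiently small $r$.

Put $q=\sqrt{1-\gamma_\theta}$, $\tau_0=qH$ and $\tau_{j+1}=q\omega_j$, where $\omega_j\in(0,\tau_j)$ is defined by

$$\omega_j+\frac{\omega_j^2}{\kappa r^2}=\tau_j\quad(\sigma>1/4),\qquad 
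\omega_j=(r\tau_j)^{1/(4\sigma)}\quad(\sigma\le1/4). \tag{4.4}$$

Define also

$$e_j=\Big(\frac{2\tau_j}{\kappa r^2}\Big)^{1/2},\qquad L_0=17r^2,\qquad L_{j+1}=L_j+11e_jr^2.$$

Since $\tau_j\le q^jH$ and $1-\sqrt q\ge\gamma_\theta/4$, condition (4.3) gives

$$\sum_{j\ge0}e_j\le\frac4{\sqrt{2000}}<\frac1{11},\qquad 17r^2\le L_j<18r^2. \tag{4.5}$$

A corner $(\tau_0^2,\ell)$ with $\ell\le2r^2$ is called *wall* $0$. For $j\ge0$, a corner $(\tau_{j+1}^2,\ell)$ with $\ell\le L_j$ is called *wall* $j+1$. Each wall shortens the step enough for the next wall to apply.

**Lemma 4.3.** *In this setting, let $r$ be sufficiently small and let the run so far lie in the unit ball. Suppose that the filter contains walls $0,\ldots,j$, and that the current point satisfies*

$$L_j\le f\le25r^2,\qquad |v|\le r/4,\qquad |w|<\tau_j.$$

*For $d=(-r\operatorname{sgn}u,\pm r)$, we have $7r^2\le D\le11r^2$. The line search accepts a step with*

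$$\alpha<e_j,\qquad |w(\alpha)|<\tau_j,\qquad f-11\alpha r^2\le f(\alpha)<f.$$

*Proof.* The bounds on $D$ follow from $3.99r\le|u|\le5r$. The identity $f(\alpha)=f-\alpha D+2\alpha^2r^2$ gives the bounds on $f(\alpha)$ for all $\alpha\in(0,1]$. Since $\theta/V\le H^2/r^2\to0$ as $r\to0$, Lemma 3.2 applies with $X$ the closed unit ball. Some step $\alpha$ is therefore accepted.

We have $f(\alpha)\ge6r^2$, so wall $0$ forces $|w(\alpha)|<\tau_0$. Suppose that $|w(\alpha)|<\tau_i$ for some $i\le j$. By (4.2),

$$\kappa r^2\alpha^2\le|w(\alpha)|+|w|<2\tau_i,$$

so $\alpha<e_i$. If $i<j$, then $f(\alpha)\ge L_{i+1}-11e_ir^2=L_i$. Wall $i+1$ now forces $|w(\alpha)|<\tau_{i+1}$. Induction completes the proof. □

**Theorem 4.4.** *Let $M=1$, and fix the other parameters and any backtracking rule allowed in Step 5. Let $\kappa>0$, with $\kappa\ge80000/\gamma_\theta^2$ if $\sigma=1/2$. In every neighborhood of the root of (4.1), there are a starting point and matrices $B_k$ whose run satisfies (A1)–(A4), with $a,b$ from Lemma 4.1, and never calls restoration. For all sufficiently small $\epsilon$, this run satisfies*

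$$N(\epsilon)\ge
\begin{cases}
C^{-1}\ln(1/\epsilon),&1/2<\sigma<1,\\
\exp(C^{-1}\epsilon^{-p}),&1/4<\sigma\le1/2,\\
\exp(C^{-1}\epsilon^{-6}\ln(1/\epsilon)),&\sigma=1/4,\\
\exp\exp(C^{-1}\epsilon^{-p}),&0<\sigma<1/4.
\end{cases} \tag{4.6}$$

*Proof.* For $\sigma>1/2$, start on the $u$-axis and take $B_k=4I$. Every iteration is f-type and halves $u$, which gives the first bound.

Let $\sigma\le1/2$. The run consists of stages with scales $r=r_0,r_0/8,r_0/64,\ldots$, where $r_0$ is sufficiently small. A stage starts at a high point with $|v|\le r/8$, and all existing corners have level greater than $25r^2$. Those corners reject no trial point of the stage. The first stage starts at $(4r_0,0,0)$.

Put

$$J=\lfloor r^2/H^2\rfloor=\lfloor20^{-1/\sigma}r^{-p}\rfloor.$$

*Building the walls.* For $j=0,\ldots,J-1$, perform three iterations.

First, jump down to $f=2r^2-jH^2$ and $|w|=H$. The corners created earlier in the stage, described next, have levels $2r^2-(i+\gamma_f)H^2$ or $L_i-\gamma_f\omega_i^2$ with $i<j$. All these levels exceed the new $f$. The jump is accepted as f-type.

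Second, jump up to $f=L_j$ and $|w|=\omega_j$. Every corner of the stage so far has $t\ge\tau_j^2>\omega_j^2$, and $\omega_j<qH$ gives (2.2). The jump is accepted as h-type. It adds the corner $(\tau_0^2,\,2r^2-(j+\gamma_f)H^2)$, which is a wall $0$.

Third, use the direction of Lemma 4.3, choosing its sign so that $wd_1d_2<0$. We show that the accepted step violates (2.3). If $\sigma\le1/4$ and $r\le\kappa/242$, then

$$\alpha D\le11e_jr^2=(242r^2\tau_j/\kappa)^{1/2}\le(r\tau_j)^{1/2}=\omega_j^{2\sigma}.$$

If $1/4<\sigma\le1/2$, the inequality $|w(\alpha)|<\tau_j$ reads

$$(1-\alpha)\omega_j+\kappa r^2\alpha^2<\omega_j+\frac{\omega_j^2}{\kappa r^2}.$$

For $y=\alpha\kappa r^2/\omega_j$, this says $y^2-y<1$, so $y<2$. Using $H^{2\sigma}=20r^2$, $2\sigma\le1$ and (4.3), we obtain

$$\alpha D\le\frac{22\omega_j}{\kappa}\le\frac{22H}{20\kappa r^2}\,\omega_j^{2\sigma}\le\omega_j^{2\sigma}.$$

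In both cases the iteration is h-type. It adds $(\tau_{j+1}^2,L_j-\gamma_f\omega_j^2)$, which is wall $j+1$.

By (4.5), the new point has $f\ge16r^2$. Throughout these iterations, $|v|\le r/8+r\sum_i e_i<r/4$. The new point is thus high, and the construction continues.

*The slow descent.* Make the two jumps once more, with $j=J$, but let the jump up end at $f=25r^2$ and $w=0$. They are accepted for the same reasons. While $f\ge18r^2$, use the direction of Lemma 4.3 with $vd_2\le0$. The lemma applies repeatedly with $j=J$.

This phase is finite by Theorem 3.5. Its step sizes are less than $e_J$, and their sum exceeds $7/11$. By (4.3), the number of its iterations is at least

$$\frac7{11e_J}\ge\Big(\frac H{\tau_J}\Big)^{1/2}. \tag{4.7}$$

*Passing to the next stage.* Since $7/11>1/4$, the coordinate $v$ reaches or crosses zero during the descent. Afterwards $|v|\le e_Jr$. The final point also satisfies $17r^2\le f<18r^2$ and $|w|<q^JH$.

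For small $r_0$, the number $J$ is large enough in every stage that $e_J\le1/64$ and $q^J\le8^{-1/\sigma}$. The final point is then high for $r'=r/8$, with $|v|\le r'/8$. All corners have level at least $r^2-H^2>25r'^2$. Hence the next stage can start.

*Counting.* For small $\epsilon$, choose the stage with $\epsilon<r\le8\epsilon$. All iterates up to its end have $\|c\|\ge r>\epsilon$, and $J\ge C^{-1}\epsilon^{-p}$. By (4.4),

$$\ln\frac H{\tau_J}\ge
\begin{cases}
J\ln(1/q),&1/4<\sigma\le1/2,\\
J\ln(1/r),&\sigma=1/4,\\
\big((4\sigma)^{-J}-1\big)\ln(1/H),&\sigma<1/4.
\end{cases}$$

Together with (4.7), this proves (4.6). □

For instance, when $\sigma<1/4$, the run converges to the root but satisfies $\min_{j\le k}\|c(x_j)\|\ge C^{-1}(\ln\ln k)^{-1/p}$ for all large $k$.

The last two examples show that Theorem 3.6 extends neither to the plain test nor to $M=3$. Both allow any $\sigma\in(0,1)$ and satisfy (A1)–(A4).

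*Example 4.5* (plain test, $M\ge2$). Fix a small $r$ and take $\kappa=1/r$. Since $H=o(r)$, we may assume (4.3) and $H^2<23\lambda r^2$. Start at $(5r,0,0)$. Alternate a jump down to $(\theta,f)=(H^2,2r^2)$ with a jump up to $(0,25r^2)$.

The jumps down satisfy (2.3) and (2.4). The jumps up violate (2.3) and satisfy (2.2). Each corner they add has $t>0$ and level at least

$$2r^2+23\lambda r^2-\gamma_fH^2>2r^2.$$

Neither pair is ever rejected. Thus $\|c(x_k)\|\ge r$ and $\|s_k\|\ge r$ for all $k$. Under the plain test, the conclusion $\liminf(\|c_{S_2}(x_k)\|+\|s_k\|)=0$ of [10, Theorem 3.6] fails.

*Example 4.6* (averaged test, $M=3$). Use equal weights and $\gamma_\theta<2/3$. The experiments in [10] use $M=3$ and $\gamma_\theta=0.1$. Fix a small $r$, take $\kappa=1/r$, and put $h=(32r^2)^{1/(2\sigma)}=o(r)$. Lemma 4.1 supplies the directions in Table 2.

**Table 2:** Iterates and directions of Example 4.6.

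| $k$ | $P_k$ | $\theta_k$ | $d$ | $D_k/r^2$ |
|---|---|---|---|---|
| 0 | $(2r,0)$ | $h^2$ | $(-8r,0)$ | $32$ |
| 1 | $(-6r,0)$ | $0$ | $(5r,0)$ | $60$ |
| 2 | $(-r,0)$ | $0$ | $(4r,0)$ | $8$ |
| 3 | $(3r,0)$ | $0$ | $(-1.6r,1.25h)$ | $9.6$ |
| 4 | $(1.4r,1.25h)$ | $4h^2$ | $(-0.3r,0)$ | $0.84$ |

Iteration $0$ takes a full h-type step, keeps the groups, and adds the corner

$$(t,\ell)=\big((1-\gamma_\theta)h^2,\ 4r^2-\gamma_fh^2\big).$$

At $k=1,2,3$, the reference values $\bar f_k$ are $36r^2$, $41r^2/3$ and $46r^2/3$. The full steps therefore satisfy (2.3) and (2.4). They also pass the filter test. At $k=1,2$, the averaged violations are $h^2/3<t$ and $0$. At $k=3$, the averaged objective is $11.96r^2/3+O(h^2)<\ell$.

At $k=4$, every trial point has $f(\alpha)\ge1.21r^2$. Its averaged objective is at least $(9+1.96+1.21)r^2/3>\ell$, and its averaged violation is at least $4h^2/3>t$. Every trial point is rejected. Since $\bar f_4-f_4>\gamma_f\theta_4$, formula (2.6) gives $\alpha_4^{\min}<0$. Restoration is never called, and the line search does not end.

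Under (A1)–(A4), the monotone algorithm therefore has a polynomial iteration bound exactly when $\sigma>1/2$, and in that range the bound is logarithmic. Our examples use the freedom to choose $B_k$ within (A3), as the convergence theory of [10] permits. They make no claim about exact Hessians or a particular quasi-Newton update. Those cases, and the best exponent in Theorem 3.6, are not settled here.
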